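# Exploration Retains Modes: A Convexity Proof of Expressivity for Smooth Forward XM

Claude

*Autonomous unpublished manuscript*

## Abstract

Explorative Modeling trains a generator on the best of $K$ candidates. Its central guarantee, due to Gladstone, Ji and Du, says that minimizers of the smooth objective cover up to $K$ separated modes, and recover their exact number once misses are rare. Generative expressivity is therefore at least $K$. We derive this guarantee from one fact: *the objective is convex in the generator's distribution*. The expressivity bound takes three lines, and improves to $E=\infty$ for every $K\ge2$. Coverage follows by averaging a generator with its mirror image. The exact count follows because, when misses are rare, there is no mass between the modes at all. We keep the original separation and rare-miss thresholds, with constants independent of dimension. We prove every clause for modes at pairwise distance $\Delta$, and show that the guarantee is false if distances are only required to be at least $\Delta$.

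## 1 Introduction

Squared-error regression predicts the mean of the data, however many modes the data has. Gladstone, Ji and Du [1] propose drawing $K$ candidates and training on the best match, a method they call **Forward XM**. Their Proposition 3 explains why this retains modes.

That proposition comes with a proof sketch, and we know of no complete proof. The sketch argues that each mode receives mass, that this mass concentrates, and that the resulting peaks dominate the bridges between them. The concentration step fails. With two modes and two candidates, minimizers approach the *uniform* distribution between the modes (Appendix B.4). So *can we count modes without estimating peaks against bridges?*

We can, by holding one candidate fixed and asking where it is most useful. Our contributions are the following:

- We prove $E\ge K$ in three lines, with no separation argument.
- We prove coverage and the exact mode count from convexity and elementary inequalities.
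- We show by example that the separation hypothesis must also bound distances from above.

## 2 Background

Let $X\sim p^*$ be a datapoint in $\mathbb R^d$, and let $Y_1,\dots,Y_K\sim g$ be independent candidates. Up to a constant, the smooth Forward XM objective is

$$L(g)=\mathbb E\Big[-\log\frac1K\sum_{i=1}^K k(X,Y_i)\Big],\qquad k(x,y)=e^{-|x-y|^2/2\sigma^2}.$$

The *blurred model* is $p_g=g*\mathcal N(0,\sigma^2I)$.

> **Generative Expressivity [1]:** $E$ is the supremum, over data distributions, of the mode count of a minimizer. For a discrete distribution, the count is its number of support points.

For compactly supported data, no minimizer has a density (Appendix B.1). We therefore count support points for $g$, and strict local maxima for $p_g$.

## 3 Approach

**Pinning a Candidate.** Fix one candidate at $y$, sample the rest, and call the expected loss $F(y)$. A minimizer lives on the global minima of $F$. The first derivative says that every support point is a weighted mean of the data. The second says that a heavy atom facing widely spread data would do better to split.

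**Reflecting the Generator.** Suppose one mode is served well and another is not. Swap the two by a reflection, and average the generator with its image. Convexity makes this an improvement.

**Ruling Out Hedging.** Minimize only over generators supported in small balls around the modes. If $F$ is larger everywhere outside these balls, convexity confines *every* unrestricted minimizer to them.

## 4 Results

Appendix B contains the precise statements and complete proofs.

**How Expressive Is Exploration?** For $K\ge2$, the support of a minimizer grows without bound as the data spreads out (Proposition 2).

**Is Every Mode Retained?** For $M\le K$ equidistant modes, every minimizer covers every mode. Once misses are rare, all its mass lies within $\sigma/2$ of the component means, and $p_g$ has exactly $M$ local maxima. This second conclusion needs only comparable distances (Proposition 3).

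**Does the Arrangement of Modes Matter?** Yes. Four equally likely modes in the plane can be arbitrarily far apart while every minimizer with $K=4$ leaves one uncovered (Proposition 4).

> **Takeaway:** Two candidates already give unbounded expressivity. Retaining the modes of a given distribution depends on both $K$ and their arrangement.

## 5 Limitations and Conclusion

**Limitations.** The statement in [1] leaves "near-equal," "concentrated" and "neighborhood" unquantified, and Appendix B.2 fixes their meaning. If its separation hypothesis is read as a lower bound alone, the statement is false. For unequal distances, we prove coverage only with a logarithmic surplus of candidates. Our complete proof is longer on the page than the original sketch. The simplification is in the argument, which needs no concentration for coverage and no bridge estimates anywhere.

**Conclusion.** Smooth Forward XM is a convex problem, and its optimality conditions yield the expressivity bound, coverage and the exact mode count.

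## A Related Works

**Best-of-$K$ Objectives.** The statement we prove, both its thresholds, and the idea of weighing a missed mode against a $\log K$ budget come from [1]. The objective is an importance-weighted bound [3]. The closest later work is by Bennett [2], who studies the hard minimum. He records the tail-integral formula used below, and solves the finite zero-one-loss problem by convexity. Thiede and Brahma [4] show that the hard minimum distorts the data density.

**Optimizing Over Mixing Distributions.** The function $F$ is a finite-$K$ analogue of Lindsay's gradient function [5]. Splitting an atom through a Hessian condition is the mechanism of deterministic annealing [6], and discreteness through analyticity appears in [7]. Solving a restricted problem and then certifying it is the primal-dual witness method [8]. The integral formula for the logarithm and the derivative formulas for a Gaussian convolution are classical. We borrow these ideas, but assume no theorem from the cited papers.

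## B Additional Theory

### B.1 What Minimizers Satisfy

**Setup.** Rescale so that $\sigma=1$, and assume $\mathbb E|X|^2<\infty$. Take $K\ge2$, since at $K=1$ the minimizer is the point mass at the mean.

We minimize over all probability laws. This includes any minimizer among densities: by Jensen's inequality, adding $\mathcal N(0,\eta^2I)$ noise to $g$ raises $L$ by at most $d\eta^2/2$, so the two infima agree.

Given $g$, define

$$S=\sum_{i=2}^Kk(X,Y_i),\qquad r(y)=\frac{k(X,y)}{k(X,y)+S},\qquad F(y)=\mathbb E\Big[-\log\frac{k(X,y)+S}{K}\Big].$$

Then $\int F\,dg=L(g)$. By dominated convergence, $F$ is finite and twice continuously differentiable.

**Proposition 1 (Minimizers live on the minima of $F$).** *The loss is convex in $g$, also conditionally on $X$, and for every law $g'$,*

$$L(g')+(K-1)L(g)\ge K\int F\,dg'.\tag{1}$$

*Among laws on a nonempty closed set $A$, a minimizer exists. Every such minimizer has $F\ge L(g)$ on $A$, with equality on its support. If $A=\mathbb R^d$, every support point $y$ and unit vector $e$ satisfy*

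$$\mathbb E[r(y)(X-y)]=0,\qquad \mathbb E\big[r(y)(1-r(y))\langle X-y,e\rangle^2\big]\le\mathbb E\,r(y)\le1.\tag{2}$$

*Proof.* Put $\psi_g=\int e^{-tk(X,y)}g(dy)$, which is linear in $g$. The identity $-\log(s/K)=\int_0^\infty(e^{-ts}-e^{-tK})\,dt/t$ gives

$$L(g)=\mathbb E\int_0^\infty\big(\psi_g^K-e^{-tK}\big)\frac{dt}t,$$

with a nonnegative integrand. This proves convexity, and (1) follows from $\psi_{g'}^K+(K-1)\psi_g^K\ge K\psi_{g'}\psi_g^{K-1}$.

Set $k(x,\infty)=0$. Then $L$ is lower semicontinuous on the compact set of laws on $A\cup\{\infty\}$, so it has a minimizer. That minimizer has no mass at $\infty$, since moving such mass into $A$ lowers the loss.

For $y\in A$, the polynomial $t\mapsto L((1-t)g+t\delta_y)$ has derivative $K(F(y)-L(g))$ at zero, so $F(y)\ge L(g)$. Equality holds on the support because $\int F\,dg=L(g)$. Finally, (2) says that $\nabla F(y)=0$ and $\nabla^2F(y)\succeq0$. ∎

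**Remark (discreteness).** For compactly supported data, (2) puts a minimizer inside the convex hull of the data. Then $F$ is real-analytic. It is nonconstant on every line, since it approaches its unattained supremum at infinity. So the minimizer's support has Lebesgue measure zero, and is finite if the data lies on a segment.

**Proposition 2 (Expressivity is unbounded).** *If a minimizer has $N$ support points, then $N^{K-1}\ge\operatorname{Var}\langle X,e\rangle/(2K)$ for every unit vector $e$. Hence $E=\infty$, and in particular $E\ge K$, in every dimension.*

*Proof.* Let $y$ be the heaviest atom. With probability at least $N^{1-K}$, independently of $X$, all of $Y_2,\dots,Y_K$ equal $y$, and then $r(y)=1/K$. So (2) gives $N^{1-K}\operatorname{Var}\langle X,e\rangle/(2K)\le1$. Now take data on a segment with arbitrarily large variance. ∎

### B.2 Retaining the Modes

**Assumptions.** Let $p^*$ be a mixture of $M\le K$ components with masses $w_m$, modes $v_m$ and means $\mu_m$. Let $J$ be the component of $X$, and write $\mathbb E_m$ for expectation given $J=m$. Put $w=\min_mw_m$. We assume:

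1. *Near-equal masses:* $w_m\le1.01w$.
2. *Concentration at scale $\sigma$ or below:* $\mathbb E_me^{\langle X-\mu_m,u\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, and $|v_m-\mu_m|\le2\sigma$.
3. *Separation:* $\Delta\le|v_l-v_m|\le\kappa\Delta$ for $l\ne m$.

Assumption 2 covers every Gaussian with covariance at most $\sigma^2I$. By Hoeffding's lemma, it also covers every law in a ball of radius $\sigma$. The case $\kappa=1$ is that of pairwise distances $\Delta$.

**Proposition 3 (Expressivity under separation).** *There is a constant $C$, depending only on $\kappa$, such that whenever $\Delta^2/\sigma^2\ge C(\log K)/w$, every minimizer $g$ satisfies the following.*

*(a) If $\kappa=1$, or if $K\ge w^{-1}\log(5\kappa^2/w)$, then $g$ gives positive mass to each of the disjoint open balls $B(v_m,\Delta/2)$. In particular, it has at least $M$ support points.*

*(b) If $K(1-w)^K\Delta^2/\sigma^2\le1/C$, then $g$ is supported on the closed balls of radius $\sigma/2$ around the $\mu_m$, and gives each positive mass. The density $p_g$ has exactly $M$ local maxima, all strict, one per component.*

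Throughout the proof, $O(\cdot)$ and $o(\cdot)$ refer to $C\to\infty$ with $\kappa$ fixed, uniformly in everything else. Note that $w\Delta^2\to\infty$.

**Removing the Noise.** Define

$$Z(y)=\frac{k(X,y)}{k(X,\mu_J)},\qquad \ell_m(g)=\mathbb E_m\Big[-\log\sum_iZ(Y_i)\Big].$$

Then $\ell=\sum_m w_m\ell_m$ differs from $L$ by a constant. Since $\log Z(y)=\langle X-\mu_J,y-\mu_J\rangle-|y-\mu_J|^2/2$, Assumption 2 gives, for $0<\theta\le1$,

$$\mathbb E_m\log Z(y)=-\tfrac12|y-\mu_m|^2,\qquad \mathbb E_mZ(y)^\theta\le e^{-\theta(1-\theta)|y-\mu_m|^2/2},\tag{3}$$

$$\mathbb E_m\sqrt{Z(y)/Z(z)}\le e^{|y-z||z-\mu_m|/2-|y-z|^2/8}\le e^{|z-\mu_m|^2/2}.\tag{4}$$

We apply these conditionally on the candidates, together with the elementary bounds

$$\mathbb E\log\sum_ia_i\le\frac1\theta\log\sum_i\mathbb Ea_i^\theta,\qquad\log(1+a)\le\sqrt a.\tag{5}$$

If $M=1$, Jensen's inequality gives $\ell\ge-\log K$, with equality only if $\sum_i Z(Y_i)=K$ almost surely. The terms are i.i.d. given $X$, so each then equals $1$, and (3) forces $g=\delta_{\mu_1}$. From now on $M\ge2$, so $1/(2K)\le w\le1/2$.

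*Proof of (a).* Let

$$R_m(g)^2=\mathbb E\min_i|Y_i-v_m|^2=\int_0^\infty g\{y:|y-v_m|^2>t\}^K\,dt.$$

The function $R_m$ is convex, being an $L^K$ norm raised to the power $K/2\ge1$.

If $\tilde R_m$ is defined with $\mu_m$ in place of $v_m$, then (3) and (5) give $(1-\theta)\tilde R_m^2-2\theta^{-1}\log K\le2\ell_m\le\tilde R_m^2$. Since $|\tilde R_m-R_m|\le2$, taking $\theta=C^{-1/2}$ yields

$$2\ell_m=(1+o(1))R_m^2+o(w\Delta^2).\tag{6}$$

Suppose a minimizer $g$ gives no mass to $B(v_m,\Delta/2)$, so that $a:=R_m(g)\ge\Delta/2$. If $K\ge w^{-1}\log(5\kappa^2/w)$, the law $\sum_l w_l\delta_{v_l}$ has every $R_l^2\le(1-w)^K\kappa^2\Delta^2\le w\Delta^2/5$. It then beats $g$ by (6). So assume $\kappa=1$.

*Some mode is served well.* Put $s=1/M$ and $\beta=1-5s/4$. Give mass $\beta s$ to each mode and the rest to their centroid, whose squared distance from each mode is $(1-s)\Delta^2/2$. Since $K\ge M$, this law has

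$$R_l^2\le\frac{\Delta^2}2\Big[(1-s)(1-\beta s)^M+(1+s)\beta^M(1-s)^M\Big]\le\frac{\Delta^2}2\big(e^{-1}+e^{-9/4}\big)<0.237\Delta^2.$$

The middle step uses $\log(1-t)\le-t-t^2/2$ and $s+\beta^2\ge1/2$. By (6) and minimality, some $j\ne m$ has $b:=R_j(g)\le0.487\Delta\le0.974a$.

*Reflecting improves the loss.* Let $T$ be the reflection that swaps $v_m$ and $v_j$. It fixes all other modes. Let $\bar g=(g+Tg)/2$. By convexity, $R_m(\bar g)=R_j(\bar g)\le(a+b)/2$. Moreover,

$$w_ma^2+w_jb^2-(w_m+w_j)\Big(\frac{a+b}2\Big)^2\ge\frac w2(a-b)\big[(a-b)-0.01(a+b)\big]\ge cwa^2$$

for an absolute $c>0$. So by (6), passing to $\bar g$ saves at least a constant times $w\Delta^2$ on these two components.

For the other components, put the origin on the mirror and let $e$ be its unit normal. Then $k(X,Ty)=k(X,y)e^{-2\langle X,e\rangle\langle y,e\rangle}$. Choose $Y_*$ among the candidates with probabilities proportional to $k(X,Y_i)$. By (2), $\mathbb E[X\mid Y_*]=Y_*$, so

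$$\mathbb E\langle Y_*,e\rangle^2\le\mathbb E\langle X,e\rangle^2=O(w\Delta^2).$$

Also $\mathbb E_l\langle X,e\rangle^2\le5$ for $l\ne m,j$. Convexity, Jensen and Cauchy–Schwarz now give

$$\sum_{l\ne m,j}w_l\big(\ell_l(\bar g)-\ell_l(g)\big)\le\frac12\sum_{l\ne m,j}w_l\big(\ell_l(Tg)-\ell_l(g)\big)\le\mathbb E\big[\langle X,e\rangle\langle Y_*,e\rangle;\,J\ne m,j\big]=O\big(\sqrt{w\Delta^2}\big).$$

This is less than the saving, contradicting minimality. ∎

### B.3 The Exact Count

*Proof of Proposition 3(b).* Let $B_m$ be the closed ball of radius $1/2$ around $\mu_m$. Put $A=\bigcup_m B_m$ and $D=\operatorname{diam}A=O(\Delta)$, and set

$$n=Kw,\qquad q_0=(1-w)^K,\qquad\tau=e^{-\Delta^2/40},\qquad\varepsilon=q_0+K\tau.$$

The hypotheses give

$$n\to\infty,\qquad\varepsilon D^2=o(1/K),\qquad\varepsilon(D+\log K)=o(w/n^5).\tag{7}$$

Indeed, $\tau$ is smaller than any fixed power of $1/(K\Delta)$, and $4^{-n}\le q_0\le\min\{e^{-n},1/(CK\Delta^2)\}$. The bounds $1/w\le\min\{2K,\Delta^2\}$ and $(\log K)/w\le\min\{2K^2,\Delta^2\}$ give $(D+\log K)/w=O((K\Delta^2)^{3/4})$. Hence $q_0(D+\log K)/w=O(e^{-n/4})$.

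Below we use (5) with $\theta=1/2$. By (4), a far candidate adds almost nothing to a near one:

$$\mathbb E_m\log\big(1+Z(y)/Z(z)\big)\le\tau\qquad\text{if }z\in B_m\text{ and }|y-\mu_m|\ge\Delta/2-2.\tag{8}$$

**Choosing Weights.** Let $\varphi(0)=-1$ and $\varphi(N)=\log N$ for $N\ge1$. Let $\pi^*$ maximize $f(\pi)=\sum_m w_m\,\mathbb E\varphi(\mathrm{Bin}(K,\pi_m))$ over probability vectors. For $N\ge0$,

$$\frac1{N+1}\le\varphi(N+1)-\varphi(N)\le\frac1{N+1}+\frac3{(N+1)(N+2)}.$$

Averaging over $N\sim\mathrm{Bin}(K-1,\pi_m)$ and multiplying by $Kw_m$ gives

$$\frac{Kw_m}{K\pi_m+1}\le\partial_mf\le\frac{w_m}{\pi_m}\Big(1+\frac3{K\pi_m}\Big).$$

Some $j$ has $\pi_j^*\ge w_j$, so at $\pi^*$ every $m$ has $\partial_mf\le\partial_jf\le1+3/n$. Therefore $\pi_m^*\ge w-4/K$, and $(1-\pi^*_m)^K\le e^8q_0$.

**The Restricted Problem.** For a law $g$ on $A$, put $\pi_m=g(B_m)$. Let $N$ count the candidates in $B_J$, let $W$ be the average of their $Z$-values, and let $q=\mathbb P(N=0)$. By (8),

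$$\ell(g)=-f(\pi)+\underbrace{\mathbb E[-\log W;\,N\ge1]}_{\Gamma}+\underbrace{\mathbb E\Big[-1-\log\sum_iZ(Y_i);\,N=0\Big]}_{\Lambda}+O(K\tau).$$

Given $J$ and the candidates, $W$ has mean at most $1$, so $-\log W$ has nonnegative mean. Thus $\Gamma\ge0$, and $\Gamma=0$ for laws on the centers. By (3) and (5), $q\Delta^2/5\le\Lambda\le qD^2/2$.

Now let $g$ minimize $L$ among laws on $A$. Comparing it with $\sum_m\pi_m^*\delta_{\mu_m}$ gives $q\Delta^2/5\le e^8q_0D^2/2+O(K\tau)$.

Next compare it with $\sum_m\pi_m\delta_{\mu_m}$, which moves each $Y_i$ to its center $Y_i'$. This keeps $f$ and removes $\Gamma$. By (4) and (5), it raises $\Lambda$ by at most

$$\mathbb E\Big[\log\sum_i Z(Y_i)/Z(Y_i');\,N=0\Big]\le q(2\log K+D/2).$$

Together with (7), the two comparisons give

$$q=O(\varepsilon),\qquad\Gamma=o(w/n^5),\qquad\pi_m\ge1/(2K).\tag{9}$$

The last bound follows from $w(1-K\pi_m)\le w(1-\pi_m)^K\le q=o(w)$.

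**Dropping One Candidate.** From here on, compute $N$ and $W$ from $Y_2,\dots,Y_K$. Then

$$\mathbb P(N=0)=O(\varepsilon),\qquad\mathbb E_m[|\log W|;\,N\ge1]=o(n^{-2}).\tag{10}$$

The first bound follows from $(1-\pi_m)^{K-1}\le2(1-\pi_m)^K+2^{1-K}$ and $2^{-K}\le q_0$.

For the second, put $\gamma=\mathbb E_m[-\log W;\,N\ge1]$. Restricting $\Gamma$ to the event $\{J=m,\ Y_1\notin B_m\}$ gives $\Gamma\ge w(1-\pi_m)\gamma$. Since $1-\pi_m\ge(M-1)/(2K)\ge1/(5n)$, we get $\gamma=o(n^{-4})$. The inequalities

$$|\log W|\le-\log W+4|\sqrt W-1|,\qquad(\sqrt W-1)^2\le W-1-\log W$$

then bound the required expectation by $\gamma+4\sqrt\gamma$.

**No Mass Lies Outside $A$.** Consider the gain $G(y)=\mathbb E\log(1+k(X,y)/S)$, which is a finite constant minus $F(y)$. By Proposition 1, $G\le\lambda$ on $A$, where

$$\lambda=\int G\,dg=\mathbb E[-\log(1-r(Y_1))]\ge\mathbb E\,r(Y_1)=1/K.$$

Suppose $G(y)\ge\lambda$ for some $y\notin A$. Let $\mu_m$ be the nearest center, at distance $\rho>1/2$. By (8) and (10), both $z=y$ and $z=\mu_m$ satisfy

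$$G(z)=w_mh(z)+Q(z)+o(w/n^2),$$

where

$$h(z)=\mathbb E_m[\log(1+Z(z)/N);\,N\ge1],\qquad Q(z)=\mathbb E[\log(1+k(X,z)/S);\,N=0].$$

Since $S\ge k(X,Y_2)$, (4) and (5) give $Q(y)=O(\varepsilon D^2)=o(1/K)$. So $h(y)\ge1/(2n)$. On the other hand, (3) bounds $h(y)$ by both $e^{-\rho^2/8}$ and $\mathbb E_m[1/N;\,N\ge1]$. Therefore

$$\rho\le n,\qquad\mathbb E_m[N^{-2};\,N\ge1]\ge1/(4n^2).$$

We now show that the center does better than $y$. Apply $\log(1+t)\le t-\tfrac12\min(t,0)^2$ to $t=(Z(y)-1)/(N+1)$. Given $J=m$, the variable $Z(y)$ is independent of $N$, has mean at most $1$, and satisfies

$$\mathbb E_m(1-Z(y))_+\ge1-\mathbb E_m\sqrt{Z(y)}\ge1-e^{-1/32}.$$

Hence $h(y)-h(\mu_m)\le-c/n^2$ for an absolute $c>0$. Meanwhile, by (4), (5) and (7),

$$Q(y)-Q(\mu_m)\le\mathbb E\big[\log(1+Z(y)/Z(\mu_m));\,N=0\big]=O(\varepsilon\rho D)=o(w/n^2).$$

So $G(y)<G(\mu_m)\le\lambda$, a contradiction.

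Thus $F\ge L(g)$ everywhere, with strict inequality off $A$. By (1), every law with mass outside $A$ has larger loss than $g$. Every unrestricted minimizer is therefore supported on $A$, and so satisfies (9).

**Counting the Peaks.** Let $g$ be any minimizer. For $x\in\mathbb R^d$, let $Y^x$ have law proportional to $k(x,y)g(dy)$. Differentiation gives

$$\nabla\log p_g(x)=\mathbb EY^x-x,\qquad\nabla^2\log p_g(x)=\operatorname{Cov}(Y^x)-I.$$

At a local maximum, $x=\mathbb EY^x$ and $\operatorname{Cov}(Y^x)\preceq I$. The set $A$ lies within $1/2$ of an affine space of dimension at most $M-1$, so $\mathbb E|Y^x-x|^2\le M$. Every local maximum is therefore within $\sqrt M+1/2\le\Delta/4$ of some center.

On the ball $|x-\mu_m|\le\Delta/4$, the bound $\pi_m\ge1/(2K)$ gives

$$\mathbb P(Y^x\notin B_m)\le2K\,e^{(\Delta/4+1/2)^2/2-(3\Delta/4-5)^2/2}\le2K\tau.$$

Hence $\mathbb E|Y^x-\mu_m|^2\le1/4+2K\tau D^2<1$. So $\log p_g$ is strictly concave on this ball, and its gradient points inward on the boundary. Each of these $M$ disjoint balls thus contains exactly one local maximum, which is strict. ∎

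### B.4 What Fails

**Proposition 4 (A lower bound on distances is not enough).** *Let $\sigma=1$, $K\ge4$ and $\Delta^2\ge\log4K$. Let $p^*$ be uniform on $(0,0)$, $(0,\pm\Delta)$ and $b=(6(2K)^K\Delta,0)$. Then no minimizer has mass within distance $\Delta/2$ of the mode $(0,\Delta)$.*

*Proof.* Put $r_x(y)=\mathbb E[r(y)\mid X=x]\le1$. By (2), each support point $y$ is the average of the four modes with weights proportional to $r_x(y)$.

Let $H$ be the half-plane with first coordinate at most $3\Delta$, and let $\alpha=g(H)$. If $\alpha>0$, take the support point $z\in H$ nearest to $b$. When $X=b$ and the other candidates all fall in $H$, we have $r(z)\ge1/K$. So $r_b(z)\ge\alpha^{K-1}/K$. The first coordinate of $z$ then gives $3\Delta\ge|b|\alpha^{K-1}/(4K)$, that is, $\alpha\le1/(2K)$.

Suppose a support point $y$ is within $\Delta/2$ of $(0,\Delta)$. It is then within $5\Delta/2$ of each of the three modes on the vertical axis. With probability above $1/2$, the other candidates all lie outside $H$, at distance more than $3\Delta$ from these modes. So each of the three has

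$$r_x(y)>\tfrac12\big(1+Ke^{-\Delta^2}\big)^{-1}\ge\tfrac25.$$

The second coordinate of $y$ is then less than $\Delta\,(1-\tfrac25)/\tfrac65=\Delta/2$, a contradiction. ∎

At $K=4$, the ratio of distances is an absolute constant and $\Delta/\sigma$ can be arbitrarily large. So comparable distances do not suffice for coverage at $K=M$. Taking $\Delta^2=K$ large satisfies the rare-miss condition as well, so Proposition 3(b) also needs an upper bound on distances.

**Remark (coverage without concentration).** Let $K=2$, and let $p^*$ be uniform on $\{0,\Delta\}\subset\mathbb R$. By (2), minimizers lie on $[0,\Delta]$. For a law $g$ on this segment, put $U(t)=g([0,t\Delta])$. Then $L(g)$ exceeds

$$\frac12\,\mathbb E\min_i|X-Y_i|^2=\frac{\Delta^2}2\int_0^1\big[(U(t)-t)^2+t(1-t)\big]\,dt$$

by an amount between $0$ and $\log2$. Comparing with the uniform law, every minimizer has $\int_0^1(U(t)-t)^2\,dt\le2\log2/\Delta^2$. As $\Delta\to\infty$, the mass within $o(\Delta)$ of the modes therefore tends to zero, contrary to the concentration step sketched in [1].
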